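\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[A short proof of controllability for laminated beams]{A short proof of controllability, beyond the minimal time, for laminated beams with Venttsel-type boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Timoshenko laminated beam, clamped at one end and driven at the other by three $L^2$ controls acting through dynamic Venttsel-type conditions. Bautista, Capistrano-Filho and L\'imaco stated that every state in the domain of the generator can be brought to rest in any time $T>0$, at a cost bounded by its energy norm. We show that this statement needs two corrections. It fails when $T$ is smaller than the round-trip time $T_*$ of the slowest wave, and for every $T$ the cost is bounded below by a multiple of the graph norm. We prove the corrected theorem, for all $T>T_*$ and with the graph norm, by cutting off the free motion in time and removing the error with an explicit series of d'Alembert integrals. No observability inequality, compactness or unique continuation is used. The single value $T=T_*$ is not treated.
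\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model under consideration}
The subject of this paper is the control system
\begin{equation}\label{beam}
\begin{cases}
\rho_1w_{tt}-k(w_x+\xi+s)_x=0, & \text{in }(0,L)\times(0,T),\\
\rho_2\xi_{tt}-b\xi_{xx}+k(w_x+\xi+s)=0, & \text{in }(0,L)\times(0,T),\\
\rho_2s_{tt}-bs_{xx}+3k(w_x+\xi+s)+\gamma s=0, & \text{in }(0,L)\times(0,T),\\
w(0,t)=\xi(0,t)=s(0,t)=0, & t\in(0,T),\\
w_{tt}(L,t)+w_x(L,t)+\xi(L,t)+s(L,t)=u_1(t), & t\in(0,T),\\
\xi_{tt}(L,t)+\xi_x(L,t)=u_2(t), & t\in(0,T),\\
s_{tt}(L,t)+s_x(L,t)=u_3(t), & t\in(0,T),\\
(w,\xi,s)(x,0)=(w_0,\xi_0,s_0)(x), & x\in(0,L),\\
(w_t,\xi_t,s_t)(x,0)=(w_1,\xi_1,s_1)(x), & x\in(0,L),
\end{cases}
\end{equation}
where $\rho_1,\rho_2,k,b,\gamma$ are positive constants. The interior equations are the undamped form of the model of Hansen and Spies \cite{HS} for two Timoshenko beams bonded by an adhesive. The unknown $w$ is the deflection, $\xi$ is the effective rotation angle, and $s$ is proportional to the slip between the layers. The conditions at $x=L$ are dynamic, or of Venttsel type \cite{Ve}: the end of the beam has its own inertia, and the control $u=(u_1,u_2,u_3)^\top$ acts on it.

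\medskip
\noindent\textbf{Null controllability problem:} \textit{For which times $T$ can the beam be brought to rest by a control $u\in L^2(0,T)^3$, and how large must this control be?}

\subsection{Background}
The problem was posed by Bautista, Capistrano-Filho and L\'imaco \cite{BCL}. Their approach combines solutions by transposition, multiplier identities, a compactness--uniqueness argument, Holmgren's theorem and the Hilbert Uniqueness Method. Duality had earlier been applied to Euler--Bernoulli and Timoshenko beams carrying a rigid body at one end \cite{Rao,ZH}.

Two known phenomena limit what can be true. First, waves travel at finite speed, so a minimal control time is to be expected; see \cite{Ru,HO} for first-order hyperbolic systems and \cite{AS} for a recent composite beam model. Second, the control operator of \eqref{beam} is bounded and of finite rank in the energy space, which is a classical obstruction to exact controllability in that space \cite{Tr}. The gain of one derivative caused by a point mass was analysed by Hansen and Zuazua \cite{HZ}.

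In one space dimension, controls can also be constructed by exchanging the roles of $x$ and $t$. The standard scheme is that of Li and Rao \cite{LR}, presented in \cite[Section 2]{HOs}. One solves a forward and a backward problem, glues their traces at $x=0$, solves a mixed problem in the $x$ direction, and recovers the initial and final data by uniqueness in characteristic triangles. This scheme was extended to classical solutions of wave equations with dynamic boundary conditions in \cite{LW,WLL}, which are the closest controllability results we know.

We use a related idea, which to our knowledge goes back to Littman \cite{Li}: multiply a free solution by a cut-off function of time, and cancel the resulting source by solving a Cauchy problem in a space direction. The idea is not ours. Our contribution is to show that for \eqref{beam} it can be carried out with d'Alembert's formula alone, and that it then gives the optimal norm and the optimal time threshold.

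\subsection{Main result and outline of the paper}
Put $y=(y_1,y_2,y_3)^\top=(w,\xi,s)^\top$ and
\[
\sigma_1=\sqrt{\rho_1/k},\qquad \sigma_2=\sigma_3=\sqrt{\rho_2/b},\qquad \sigma=\max\{\sigma_1,\sigma_2\},\qquad T_*=2\sigma L.
\]
Let $M=\operatorname{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2)$,
\[
P=\begin{pmatrix}0&-1&-1\\ k/b&0&0\\ 3k/b&0&0\end{pmatrix},\qquad
Q=\frac1b\begin{pmatrix}0&0&0\\ 0&k&k\\ 0&3k&3k+\gamma\end{pmatrix},\qquad
N=\begin{pmatrix}0&1&1\\ 0&0&0\\ 0&0&0\end{pmatrix},
\]
and
\[
\cL y=y_{xx}-My_{tt}-Py_x-Qy,\qquad \cB y=\frac{d^2}{dt^2}\,y(L,\cdot)+y_x(L,\cdot)+Ny(L,\cdot).
\]
Writing $y^0,y^1$ for the initial data, system \eqref{beam} becomes
\begin{equation}\label{sys}
\cL y=0,\qquad y(0,\cdot)=0,\qquad \cB y=u,\qquad (y,y_t)(\cdot,0)=(y^0,y^1).
\end{equation}

The function spaces are those of \cite{BCL}, with the components reordered. Let
\[
V=\{y\in H^1(0,L)^3:\ y(0)=0\},\qquad W=V\cap H^2(0,L)^3,\qquad X=L^2(0,L)^3\times\R^3.
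\]
With $\Lambda=\operatorname{diag}(3k,3b,b)$, define a symmetric bilinear form $a$ on $V$ and a norm on $X$ by
\begin{align*}
a(y,y)&=\int_0^L\big(3k(w_x+\xi+s)^2+3b\xi_x^2+bs_x^2+\gamma s^2\big)\,dx,\\
\|(p,q)\|_X^2&=\int_0^L\Lambda Mp\cdot p\,dx+\Lambda q\cdot q.
\end{align*}
The state $U=(y,y_t,y_t(L))$ lies in the energy space $\cH=V\times X$, where $\|(y,p,q)\|_\cH^2=a(y,y)+\|(p,q)\|_X^2$. The generator of the free motion and its domain are
\begin{gather*}
\cA(y,p,q)=\big(p,\ M^{-1}(y_{xx}-Py_x-Qy),\ -y_x(L)-Ny(L)\big),\\
D(\cA)=\{(y,p,p(L)):\ y\in W,\ p\in V\}.
\end{gather*}
We give $D(\cA)$ the norm $\|y\|_{H^2}+\|p\|_{H^1}$, which is equivalent to the graph norm, and we write $U_0=(y^0,y^1,y^1(L))$. By a \emph{solution} we mean a function
\[
y\in C([0,T];W)\cap C^1([0,T];V)\quad\text{with}\quad y(L,\cdot)\in H^2(0,T)^3
\]
that satisfies \eqref{sys}. Its state belongs to $C([0,T];D(\cA))$, and all the equations hold almost everywhere.

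\begin{theorem}\label{main}
Let $T>T_*$. For every $U_0\in D(\cA)$ there is a control $u\in L^2(0,T)^3$, depending linearly on $U_0$, such that \eqref{beam} has a unique solution, whose state $U\in C([0,T];D(\cA))$ satisfies $U(T)=0$. Moreover, with $u$ extended by zero and $C$ independent of $U_0$,
\begin{equation}\label{cost}
\|u\|_{L^2(0,T)}\le C\|U_0\|_{D(\cA)},\qquad \|u\|_{H^{-1}(\R)}\le C\|U_0\|_{\cH}.
\end{equation}
\end{theorem}

This differs from \cite[Theorem 1.1]{BCL} in two respects. That theorem is stated for every $T>0$, and with the estimate
\begin{equation}\label{false}
\|u\|_{L^2(0,T)}\le C\|U_0\|_\cH .
\end{equation}
We do not prove these two assertions, because both are false for every choice of the coefficients.

\begin{theorem}\label{sharp}
\textup{(i)} If $0<T<T_*$, there is a state $U_0\in D(\cA)$ that no control $u\in L^2(0,T)^3$ brings to rest at time $T$.

\textup{(ii)} For every $T>0$ there is $c>0$ such that any $u\in L^2(0,T)^3$ bringing a state $U_0\in D(\cA)$ to rest at time $T$ satisfies $\|u\|_{L^2(0,T)}\ge c\|U_0\|_{D(\cA)}$. In particular, null controllability with the bound \eqref{false} holds for no $T$.
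\end{theorem}

Section \ref{sec2} deals with well-posedness, Section \ref{sec3} proves the two theorems, and Section \ref{sec4} compares the argument with earlier ones. The proof of Theorem \ref{main} consists of Proposition \ref{free}, Lemma \ref{side} and Subsection \ref{proofmain}. Subsections \ref{nonhom} and \ref{proofsharp} serve only to prove Theorem \ref{sharp}. Constants denoted by $C$ depend only on $L$, $T$ and the coefficients.

\section{Well-posedness theory}\label{sec2}

\subsection{The homogeneous system}
The free motion is given by the spectral theorem.

\begin{proposition}\label{free}
For every $U_0\in D(\cA)$, problem \eqref{sys} with $u=0$ has a solution $z\in C(\R;W)\cap C^1(\R;V)$, with $(z,z(L,\cdot))\in C^2(\R;X)$. Its state $Z$ satisfies
\begin{equation}\label{freeest}
\|Z(t)\|_\cH=\|U_0\|_\cH,\qquad \|Z(t)\|_{D(\cA)}+\|z_{tt}(\cdot,t)\|_{L^2}\le C\|U_0\|_{D(\cA)}\qquad(t\in\R).
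\end{equation}
For any control $u$, problem \eqref{sys} has at most one solution.
\end{proposition}

\begin{proof}
Identify $y\in V$ with $(y,y(L))\in X$. This embeds $V$ continuously and densely in $X$. By Poincar\'e's inequality and $\|w_x\|_{L^2}\le\|w_x+\xi+s\|_{L^2}+\|\xi+s\|_{L^2}$, the norm $a(y,y)^{1/2}$ is equivalent to the $H^1$ norm on $V$. The representation theorem for closed forms \cite[Chapter VI, \S2]{Ka} therefore gives a self-adjoint operator $A\ge c>0$ in $X$ with $D(A^{1/2})=V$ and $\|A^{1/2}y\|_X^2=a(y,y)$. Its domain consists of the $y\in V$ for which $a(y,\cdot)$ is continuous in the norm of $X$, and then $a(y,\cdot)=(Ay,\cdot)_X$.

Testing with $C_c^\infty(0,L)^3$ shows that $D(A)\subset W$. Conversely, an integration by parts shows that every $y\in W$ belongs to $D(A)$, with
\[
Ay=\big(-M^{-1}(y_{xx}-Py_x-Qy),\ y_x(L)+Ny(L)\big).
\]
Thus $A:W\to X$ is a continuous bijection, hence an isomorphism, and the equations in \eqref{sys} read
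\begin{equation}\label{abstract}
y''+Ay=(0,u)\quad\text{in }X,
\end{equation}
where primes denote time derivatives. The function $z(t)=\cos(tA^{1/2})y^0+A^{-1/2}\sin(tA^{1/2})y^1$ has all the stated properties.

The difference $y$ of two solutions lies in $H^2(0,T;X)$, has zero initial data, and satisfies $\frac{d}{dt}\big(\|y'\|_X^2+a(y,y)\big)=2(y''+Ay,y')_X=0$. Hence it vanishes.
\end{proof}

\subsection{The nonhomogeneous system}\label{nonhom}
For Theorem \ref{sharp} we need to know that no $L^2$ control takes the state out of $D(\cA)$.

\begin{proposition}\label{forced}
Let $T>0$, $U_0\in D(\cA)$ and $u\in L^2(0,T)^3$. Then \eqref{sys} has a solution, and
\[
\sup_{0\le t\le T}\|U(t)\|_{D(\cA)}\le C\big(\|U_0\|_{D(\cA)}+\|u\|_{L^2(0,T)}\big).
\]
\end{proposition}

\begin{proof}
By Proposition \ref{free} we may take $U_0=0$. Let $g(t)=\int_0^t(t-\tau)u(\tau)\,d\tau$ for $0\le t\le T$ and $g(t)=0$ for $t<0$, and set
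\[
\ell_j(x,t)=\frac xL\,g_j\big(t-\sigma_j(L-x)\big),\qquad j=1,2,3.
\]
Then $\ell$ has zero initial data, $\ell(L,\cdot)=g$, and $\ell\in C([0,T];W)\cap C^1([0,T];V)$ with norm at most $C\|u\|_{L^2}$. In
\[
h:=\ell''+A\ell-(0,u)=(-M^{-1}\cL\ell,\ \cB\ell-u)
\]
the second derivatives of $g$ cancel, and only $g$ and $g'$ remain. Hence $h(0)=0$ and $\|h\|_{H^1(0,T;X)}\le C\|u\|_{L^2}$. The function
\[
e(t)=A^{-1}\int_0^t\big(I-\cos((t-\tau)A^{1/2})\big)h'(\tau)\,d\tau
\]
belongs to $C([0,T];W)\cap C^1([0,T];V)\cap C^2([0,T];X)$, with norm at most $C\|u\|_{L^2}$. It solves $e''+Ae=h$ with zero initial data. So $y=\ell-e$ solves \eqref{abstract} and obeys the estimate.
\end{proof}

\section{Controllability properties}\label{sec3}

\subsection{A Cauchy problem in the space variable}
Let $\Omega=(0,L)\times\R$. For $F:\Omega\to\R^3$ put
\[
\|F\|_0=\|F\|_{L^2(\Omega)},\qquad \|F\|_1=\|F\|_0+\|F_t\|_0,
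\]
and let $Y=H^1(\R;L^2(0,L)^3)$ be the Banach space with norm $\|\cdot\|_1$. If no condition is imposed at $x=L$, a source of finite duration can be cancelled by a motion of finite duration.

\begin{lemma}\label{side}
Let $f\in Y$ vanish for $t\notin[t_1,t_2]$. There is $v\in C(\R;W)\cap C^1(\R;V)$, depending linearly on $f$ and with $v(L,\cdot)\in H^2(\R)^3$, such that
\[
\cL v=f\ \text{ in }\Omega,\qquad v=0\ \text{ for }t\notin[t_1-\sigma L,\ t_2+\sigma L],
\]
and
\begin{equation}\label{Bv}
\|\cB v\|_{L^2(\R)}\le C\|f\|_1,\qquad \|\cB v\|_{H^{-1}(\R)}\le C\|f\|_0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the uncoupled equations.} For $F\in C_c^\infty([0,L]\times\R)^3$ define
\begin{align*}
(EF)_j(x,t)&=\frac1{2\sigma_j}\int_0^x\int_{t-\sigma_j(x-r)}^{t+\sigma_j(x-r)}F_j(r,\tau)\,d\tau\,dr,\\
(J_\pm F)_j(x,t)&=\frac12\int_0^x\Big[F_j\big(r,t+\sigma_j(x-r)\big)\pm F_j\big(r,t-\sigma_j(x-r)\big)\Big]\,dr.
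\end{align*}
These operators commute with $\partial_t$. The first is d'Alembert's formula with $x$ as the evolution variable, and differentiation shows that $v=EF$ satisfies
\begin{equation}\label{dal}
v(0,\cdot)=0,\qquad v_x=J_+F,\qquad M^{1/2}v_t=J_-F,\qquad v_{xx}=Mv_{tt}+F.
\end{equation}
For all $x$ and $t$ we have
\begin{equation}\label{two}
\|J_\pm F(x,\cdot)\|_{L^2(\R)}\le\int_0^x\|F(r,\cdot)\|_{L^2(\R)}\,dr,\qquad
\|J_\pm F(\cdot,t)\|_{L^2(0,L)}\le C\|F\|_0.
\end{equation}
The first bound is Minkowski's inequality. The second follows from the Cauchy--Schwarz inequality in $r$ and the substitution $\tau=t\pm\sigma_j(x-r)$ in the integral over $x$.

Apply \eqref{two} to $F$ and to $F_t$. Using \eqref{dal}, $v(x,\cdot)=\int_0^xv_x(r,\cdot)\,dr$ and $\sup_t\|F(\cdot,t)\|_{L^2}\le\|F\|_1$, we get
\begin{equation}\label{Eest}
\begin{split}
\sup_{t\in\R}\big(\|v(\cdot,t)\|_{H^2}+\|v_t(\cdot,t)\|_{H^1}\big)+\|v(L,\cdot)\|_{H^2(\R)}&\le C\|F\|_1,\\
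\|v(L,\cdot)\|_{H^1(\R)}+\|v_x(L,\cdot)\|_{L^2(\R)}&\le C\|F\|_0.
\end{split}
\end{equation}
By density, the formulas and estimates above extend to every $F\in Y$, and $EF\in C(\R;W)\cap C^1(\R;V)$.

\emph{Step 2: the coupling.} By \eqref{dal}, $\cL EF=F-KF$, where $K=PJ_++QE$. The first bound in \eqref{two} gives
\[
\|KF(x,\cdot)\|_{L^2(\R)}\le\kappa\int_0^x\|F(r,\cdot)\|_{L^2(\R)}\,dr,\qquad \kappa=|P|+L|Q|,
\]
with $|\cdot|$ the operator norm. Iterating $n$ times produces the convolution kernel $\kappa^nx^{n-1}/(n-1)!$, whose integral over $(0,L)$ is $(\kappa L)^n/n!$. Since $K$ commutes with $\partial_t$, it follows that
\[
\|K^nF\|_m\le\frac{(\kappa L)^n}{n!}\,\|F\|_m,\qquad m=0,1.
\]
So $F=\sum_{n\ge0}K^nf$ converges in $Y$, with $\|F\|_m\le e^{\kappa L}\|f\|_m$ and $F-KF=f$. The function $v=EF$ solves $\cL v=f$, and \eqref{Eest} gives \eqref{Bv}.

Finally, the values of $EF$ and $KF$ at $(x,t)$ involve only values $F(r,\tau)$ with $|\tau-t|\le\sigma(x-r)$. Hence $E$ and $K$ preserve the property of vanishing outside the trapezoid $\{t_1-\sigma x\le t\le t_2+\sigma x\}$. As $f$ has this property, so does $v$.
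\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Since $T>2\sigma L$, we can fix $\theta\in C^\infty(\R)$ with $\theta(t)=1$ for $t\le\sigma L$ and $\theta(t)=0$ for $t\ge T-\sigma L$. Let $z$ be the free motion of Proposition \ref{free}. The function
\[
f=\cL(\theta z)=-M(2\theta'z_t+\theta''z)
\]
vanishes for $t\notin[\sigma L,T-\sigma L]$, and \eqref{freeest} gives
\begin{equation}\label{fest}
\|f\|_1\le C\|U_0\|_{D(\cA)},\qquad \|f\|_0\le C\|U_0\|_\cH.
\end{equation}
Let $v$ be given by Lemma \ref{side}. It vanishes for $t\notin[0,T]$. Define
\begin{equation}\label{control}
y=\theta z-v,\qquad u=\cB y=2\theta'z_t(L,\cdot)+\theta''z(L,\cdot)-\cB v.
\end{equation}
Then $y\in C(\R;W)\cap C^1(\R;V)$, $y(L,\cdot)\in H^2(0,T)^3$ and $\cL y=0$. Moreover $y=z$ for $t<0$ and $y=0$ for $t>T$. The state of $y$ is continuous in $D(\cA)$, so it equals $U_0$ at $t=0$ and $0$ at $t=T$. Thus $y$ solves \eqref{sys} with the control $u$, and it is the only solution by Proposition \ref{free}.

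The control is linear in $U_0$ and vanishes outside $[0,T]$. By \eqref{freeest}, the first two terms in its expression have $L^2$ norm at most $C\|U_0\|_\cH$. Hence \eqref{cost} follows from \eqref{Bv} and \eqref{fest}.\qed

\subsection{Proof of Theorem \ref{sharp}}\label{proofsharp}
\emph{Part} (i). We follow a singularity along the slowest characteristic. A beam at rest stays at rest under the zero control, so it suffices to treat $\sigma L<T<2\sigma L$. Fix $x_0$ in the interval $I=(T/\sigma-L,\,L)\subset(0,L)$ and take
\[
y^0=0,\qquad y^1(x)=\min\{x,x_0\}\,(1,1,1)^\top .
\]
Then $U_0\in D(\cA)$. Suppose that, for some control, the solution $y$ given by Proposition \ref{forced} is at rest at time $T$. We shall show that a component of $y^1$ is $C^1$ on $I$, which is a contradiction.

On $R=(0,L)\times(0,T)$ we have $y\in C^1(\overline R)\cap H^2(R)$ and $y_{xx}-My_{tt}=G$, where $G=Py_x+Qy$ is continuous on $\overline R$. For $r\in I$, the broken line from $(r,0)$ through $(0,\sigma r)$ to $(T/\sigma-r,T)$ lies in $\overline R$. Denote the integrals over its two segments by
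\[
\Gamma_-p(r)=\int_0^rp\big(x,\sigma(r-x)\big)\,dx,\qquad
\Gamma_+p(r)=\int_0^{T/\sigma-r}p\big(x,\sigma(r+x)\big)\,dx.
\]
These operators are bounded from $L^2(R)$ to $L^2(I)$. They map $C(\overline R)$ to $C(I)$ and $C^1(\overline R)$ to $C^1(I)$. The following two facts are clear for smooth $p$, and hold for $p\in C(\overline R)\cap H^1(R)$ by approximation:
\begin{itemize}
\item[(a)] $\Gamma_\pm(p_x\pm\sigma p_t)$ is the difference of the values of $p$ at the ends of the segment, and so is continuous;
\item[(b)] $(\Gamma_\pm p)'-\sigma\Gamma_\pm p_t$ is, up to sign, the value of $p$ at one end, and so is continuous.
\end{itemize}

Choose $j$ with $\sigma_j=\sigma$. Then $(\partial_x\pm\sigma\partial_t)(\partial_x\mp\sigma\partial_t)y_j=G_j$. By (a) and the conditions at $x=0$, $t=0$ and $t=T$,
\[
\Gamma_-G_j(r)=\sigma y^1_j(r)-\partial_xy_j(0,\sigma r),\qquad \Gamma_+G_j(r)=-\partial_xy_j(0,\sigma r).
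\]
Therefore
\begin{equation}\label{char}
\sigma y_j^1=\Gamma_-G_j-\Gamma_+G_j\quad\text{on }I.
\end{equation}

Suppose first that $\sigma_1\ne\sigma_2$. By the form of $P$, the function $G_j$ is a linear combination of components of $y$, which are $C^1$, and of derivatives $\partial_xy_i$ with $\sigma_i\ne\sigma$. For such $i$,
\[
(\partial_x\pm\sigma\partial_t)(\sigma\partial_xy_i\mp\sigma_i^2\partial_ty_i)=\sigma G_i\pm(\sigma^2-\sigma_i^2)\,\partial_t\partial_xy_i .
\]
By (a), $\Gamma_\pm\partial_t\partial_xy_i$ is continuous. By (b), $\Gamma_\pm\partial_xy_i$ is then $C^1$. So \eqref{char} gives $y^1_j\in C^1(I)$.

If $\sigma_1=\sigma_2$, the function $\tilde y=e^{-xP/2}y$ satisfies
\[
\tilde y_{xx}-\sigma^2\tilde y_{tt}=e^{-xP/2}\big(Q+\tfrac14P^2\big)y,
\]
whose right-hand side is $C^1$ on $\overline R$. The derivation of \eqref{char} applies to every component of $\tilde y$. Hence $e^{-xP/2}y^1$, and so $y^1$, is $C^1$ on $I$. This proves (i).

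\medskip
\noindent\emph{Part} (ii). If $u$ brings $U_0$ to rest, then $y(x,T-t)$ is the solution with zero initial data and control $u(T-t)$. Its position and velocity at time $T$ are $y^0$ and $-y^1$. Proposition \ref{forced} thus gives $\|U_0\|_{D(\cA)}\le C\|u\|_{L^2(0,T)}$.

For $y^0=0$ and $y^1=(\sin(n\pi x/L),0,0)^\top$, $n\ge1$, the norm $\|U_0\|_\cH$ does not depend on $n$, whereas $\|U_0\|_{D(\cA)}\to\infty$. So \eqref{false} is impossible.\qed

\section{Final comments}\label{sec4}
For $T>T_*$ and $U_0\in D(\cA)$, formula \eqref{control} gives an explicit null control. By Theorem \ref{sharp}(ii), its $L^2$ norm is minimal up to a factor independent of $U_0$. We end with three remarks.

\begin{itemize}
\item \textit{What the proof avoids}: None of the duality, multiplier, compactness or unique continuation arguments of \cite{BCL} is needed. In comparison with the scheme of \cite{LR,LW,WLL}, the problem in the $x$ direction has zero Cauchy data and is posed for all $t\in\R$. There is therefore no trace at $x=0$ to estimate or glue, no corner compatibility condition, and no uniqueness theorem in triangles. The initial and final conditions are read off from the support of a series.

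\item \textit{Origin of the two corrections}: In the proof of \cite[Proposition 3.1]{BCL}, terms containing first derivatives in $x$ are bounded by Sobolev norms of order less than one, and this is where the restriction on $T$ is lost. The proof of \cite[Theorem 3.2]{BCL} uses the inequality $\|U_0\|_\cH\le C\|\cA^{-1}U_0\|_\cH$, which fails because $\cA$ is unbounded. This accounts for the derivative that separates \eqref{false} from \eqref{cost}.

\item \textit{Questions not treated}: Theorems \ref{main} and \ref{sharp} identify $T_*$ as the infimum of the times in which all states in $D(\cA)$ can be brought to rest by $L^2$ controls. They do not decide whether it is attained. Our construction also uses all three controls, since $u$ is defined as $\cB y$, so it does not answer the question raised in \cite{BCL} of whether fewer suffice.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AS} K. Ammari and M. Sini, \emph{Boundary control of longitudinal vibrations in composite beams with localized shear connectors}, arXiv:2611.40778 (2026).

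\bibitem{BCL} G. J. Bautista, R. de A. Capistrano-Filho and J. L\'imaco, \emph{On the controllability of laminated beams with Venttsel-type boundary conditions}, arXiv:2506.22887 (2025).

\bibitem{HS} S. W. Hansen and R. D. Spies, \emph{Structural damping in laminated beams due to interfacial slip}, J. Sound Vib. 204 (1997), 183--202.

\bibitem{HZ} S. Hansen and E. Zuazua, \emph{Exact controllability and stabilization of a vibrating string with an interior point mass}, SIAM J. Control Optim. 33 (1995), 1357--1391.

\bibitem{HO} L. Hu and G. Olive, \emph{Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls}, J. Math. Pures Appl. 148 (2021), 24--74.

\bibitem{HOs} L. Hu and G. Olive, \emph{Control of 1D first-order linear hyperbolic systems: a brief survey}, arXiv:2610.00139 (2026).

\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

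\bibitem{LR} T. Li and B. Rao, \emph{Exact boundary controllability for quasi-linear hyperbolic systems}, SIAM J. Control Optim. 41 (2003), 1748--1755.

\bibitem{LW} T. Li and Y. Wang, \emph{Exact boundary controllability on a planar tree-like network of vibrating strings with dynamical boundary conditions}, J. Math. Study 51 (2018), 227--252.

\bibitem{Li} W. Littman, \emph{Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978), 567--580.

\bibitem{Rao} B. Rao, \emph{Exact boundary controllability of a hybrid system of elasticity by the HUM method}, ESAIM Control Optim. Calc. Var. 6 (2001), 183--199.

\bibitem{Ru} D. L. Russell, \emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions}, SIAM Rev. 20 (1978), 639--739.

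\bibitem{Tr} R. Triggiani, \emph{On the lack of exact controllability for mild solutions in Banach spaces}, J. Math. Anal. Appl. 50 (1975), 438--446.

\bibitem{Ve} A. D. Venttsel, \emph{On boundary conditions for multidimensional diffusion processes}, Theory Probab. Appl. 4 (1959), 164--177.

\bibitem{WLL} Y. Wang, G. Leugering and T. Li, \emph{Exact boundary controllability and its applications for a coupled system of quasilinear wave equations with dynamical boundary conditions}, Nonlinear Anal. Real World Appl. 49 (2019), 71--89.

\bibitem{ZH} C.-G. Zhang and H.-X. Hu, \emph{Exact controllability of a Timoshenko beam with dynamical boundary}, J. Math. Kyoto Univ. 47 (2007), 643--655.

\end{thebibliography}

\end{document}
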